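\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ins}{\sqsubseteq}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\base}{\mathsf{base}}
\newcommand{\pool}{\mathsf{pool}}
\newcommand{\hole}{\mathsf{hole}}
\newcommand{\map}{\mathsf{map}}

\begin{document}

\title{Between Weak Subsumption and Semi-Unification:\\
A Dichotomy for Uniform, Substitution-Closed\\
Instance Relations on Infinite Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Instance constraints $x\subseteq y$ over infinite constructor trees are
undecidable for substitution instances. They are decidable for weak
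instances, in which every occurrence of a variable is replaced independently.
We classify all relations between these two that are closed under
substitution and uniform. Uniform means that being an instance depends only on
which trees replace the same variable, and is preserved when fewer
replacements are made. Over rational trees and over arbitrary trees, such a
relation either has exactly the same satisfiable constraints as weak
subsumption, or its satisfiability problem is undecidable. Within this class,
no decidable type diagnosis finds an error that weak subsumption misses. For
example, it is already undecidable to require that all occurrences of a
variable receive the same root label, or that they receive at most $m$
different trees, for any fixed $m\geq 1$. The assumptions are needed. If one
gives up closure under substitution, or uniformity, or infinite trees, then
there is a decidable relation which rejects more constraints than weak
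subsumption.
\end{abstract}

\section{Introduction}

We ask how much parametric polymorphism a decidable system of instance
constraints can retain. The constraints in question are conjunctions of
equations $x=y$ and $x=f(\bar y)$ and of instance constraints $x\subseteq y$.
They are interpreted over trees with free variables, which are called holes.
If $\subseteq$ is read as substitution instance, or \emph{strong} instance,
then satisfiability is semi-unification. This is the problem behind type
inference for polymorphic recursion \cite{Hen93}, and it is undecidable over
finite trees \cite{KTU93} as well as over rational trees \cite{DR90}.

M\"uller and Niehren \cite{MN95} therefore base their type diagnosis on
\emph{weak} instances, which correspond to D\"orre's weak subsumption of
feature graphs \cite{Doe91}. A weak instance may fill each occurrence of a
hole differently. Satisfiability becomes decidable, but $f(a,b)$ now counts as
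an instance of $f(h,h)$. No dependency between two parts of a type survives
instantiation.

This price looks higher than necessary. One might ask that the trees which
fill one hole have the same root, or agree up to some depth, or that there be
at most $m$ of them. We show that all these attempts fail over infinite trees,
for a general reason. Call a relation between the strong and the weak instance
relation a \emph{notion of instance} if it has two properties
(Definition~\ref{def:notion}). First, an instance remains an instance when a
substitution is applied to it. Second, the relation is uniform: it only
restricts which trees may fill the holes, wherever the holes occur and
whatever their names are. We do not assume transitivity or computability.
Our main result is Theorem~\ref{thm:main}:
\begin{quote}
\emph{Over rational trees and over arbitrary trees, a notion of instance
either has the same satisfiable constraints as weak subsumption, or its
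satisfiability problem is undecidable.}
\end{quote}
For a transitive notion of the second kind we prove more. No terminating
procedure can reject all its unsatisfiable constraints while accepting all
those that are semi-unifiable over rational trees (Theorem~\ref{thm:insep}).
We also show that the dichotomy fails if either of the two properties is
dropped, and that it fails over finite trees.

\paragraph{Type Diagnosis.}
Consider a procedure $p$ whose body equates its two arguments. Its relational
type is $\tup{z,z}$. If $p$ is applied to two different constants $a$ and $b$,
the program fails. The type constraint for this application is
\[
   \tup{a,b}\subseteq\tup{z,z}.
\]
It is weakly satisfiable, by taking a hole for $z$, so the error goes
unnoticed. The smallest conceivable repair is to forbid that one hole is ever
filled with both $a$ and $b$. Instances should stay instances when they are
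specialized, so we must then also forbid any two fillings that could later
become $a$ and $b$. We shall see that even this repair makes satisfiability
undecidable over infinite trees (Corollary~\ref{cor:pair}), although it is
decidable over finite trees (Theorem~\ref{thm:finite}).

The example also explains uniformity. The diagnosis should not change if the
arguments of $p$ are reordered or packed into a larger term, and no new error
should appear if one of them is ignored.

\paragraph{Related Work.}
The two ends of our range are well understood. D\"orre \cite{Doe91} decides
weak subsumption constraints in polynomial time, M\"uller and Niehren
\cite{MN95} give an incremental algorithm for constructor trees, and M\"uller,
Niehren and Podelski \cite{MNP00} give a cubic one for feature trees. The
first-order theory of the latter system is undecidable \cite{MNT01}.
Semi-unification was proved undecidable by Kfoury, Tiuryn and Urzyczyn
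\cite{KTU93} for finite trees, and by D\"orre and Rounds \cite{DR90} for
cyclic structures. Dudenhefner \cite{Dud22} gives a constructive many-one
reduction for finite trees. The classical decidable cases keep the strong
instance relation and restrict the form of the constraints: uniform
\cite{KMNS88}, left-linear \cite{Hen90} and acyclic \cite{KTU94}
semi-unification. (There, ``uniform'' refers to a single inequality and is
unrelated to our use of the word.) We keep the constraints and vary the
relation. We know of no earlier classification of this kind.

Our reduction starts from the encoding of semigroups by D\"orre and Rounds.
Their argument needs instantiation to be a function on holes. The new step is
to show that such functions can be enforced with any notion of instance which
rejects more constraints than weak subsumption.

\paragraph{Plan of the Paper.}
Section~\ref{sec:semantics} defines notions of instance and settles the
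decidable side of the dichotomy. Section~\ref{sec:first} recalls the semigroup
encoding and explains what it lacks. Section~\ref{sec:reduction} completes it
and proves the main theorems. Section~\ref{sec:variants} shows that the
assumptions are needed, and Section~\ref{sec:outlook} lists open questions.

\section{Constraints and Semantics}
\label{sec:semantics}

We assume a finite signature $\Sigma$ containing a symbol $f$ of arity at
least two and another symbol $g$. (Without a symbol like $f$, a tree has at
most one leaf, and weak and strong instances coincide.) Let $V$ be a countably
infinite set of \emph{holes}, ranged over by $h$. A finite or infinite tree
over $\Sigma$ and $V$ is \emph{rational} if it has finitely many different
subtrees. Throughout, $\T$ is either the set of all trees or the set of all
rational trees. Trees in $\T$ are ranged over by $s,t,u$. We write $t|_\pi$ for
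the subtree of $t$ at position $\pi$, and $\V(t)$ for the set of holes in $t$.
A \emph{substitution} $\theta:V\to\T$ acts on trees as usual. A
\emph{renaming} $\rho$ is a permutation of $V$.

We fix one hole $\circ$. The \emph{shape} of a tree is obtained by replacing
all its holes by $\circ$. A tree is \emph{plain} if it is rational and contains
no hole other than $\circ$. Tuples are encoded by
\[
  \tup{s}=s,\qquad
  \tup{s_1,s_2,\dots,s_n}=f(s_1,\dots,s_1,\tup{s_2,\dots,s_n}).
\]

The \emph{strong instances} of $s$ are the trees $\theta(s)$. We call $t$ a
\emph{weak instance} of $s$, written $s\leq t$, if every position that carries
a function symbol in $s$ carries the same symbol in $t$. This relation depends
only on shapes. If $s\leq t$, then the \emph{matcher} of $s$ and $t$ is
\[
   M(s,t)=\{(h,\,t|_\pi)\mid s|_\pi=h\in V\}.
\]
We call $u$ a \emph{value} of $h$ if $(h,u)$ is in the matcher. A weak instance
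is strong if and only if the matcher is a function. Tuples of equal length are
compared componentwise, and their matcher is the union of the matchers of
their components.

\begin{definition}[Notion of Instance]
\label{def:notion}
A \emph{notion of instance} is a relation $\ins$ on $\T$ with the following
properties. We read $s\ins t$ as ``$t$ is an instance of $s$''.
\begin{center}
\begin{tabular}{lp{11.5cm}}
{\rm (Bounds)} & $s\ins s$, and $s\ins t$ implies $s\leq t$.\\[1mm]
{\rm (Substitution)} & $s\ins t$ implies $s\ins\theta(t)$ for all
  substitutions $\theta$.\\[1mm]
{\rm (Uniformity)} & If $s\ins t$, $s'\leq t'$, and
  $M(\rho(s'),t')\subseteq M(s,t)$ for some renaming $\rho$, then $s'\ins t'$.
\end{tabular}
\end{center}
A set $M\subseteq V\times\T$ is \emph{admissible} if $M\subseteq M(s,t)$ for
some $s\ins t$.
\end{definition}

\begin{lemma}
\label{lem:adm}
For every notion of instance the following statements hold:
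\begin{enumerate}
\item $s\ins t$ if and only if $s\leq t$ and $M(s,t)$ is admissible.
\item If $M$ is admissible, then so are its subsets, and so is
 $\{(\rho(h),\theta(u))\mid(h,u)\in M\}$ for every renaming $\rho$ and
 substitution $\theta$.
\item $s\ins\theta(s)$ for all $s$ and $\theta$. Every finite $M$ which is a
 function is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement follows from (Bounds) and (Uniformity). For the second, let
$M\subseteq M(s,t)$ with $s\ins t$. Then $s\ins\theta(t)$ by (Substitution), and
$\rho(s)\ins\theta(t)$ by (Uniformity). The matcher of this pair contains the
set in question. For the third, apply (Substitution) to $s\ins s$, in
particular when $s$ is a tuple of holes.
\end{proof}

Our constraints are those of \cite{MN95}. They are built over \emph{variables}
$x,y,z,\dots$, which are not holes:
\[
  \phi,\psi\ ::=\ x=y\ \mid\ x=e(\bar y)\ \mid\ x\subseteq y\ \mid\
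  \phi\wedge\psi \qquad(e\in\Sigma).
\]
A \emph{solution} with respect to a relation $\ins$ is a map $\sigma$ from
variables to $\T$ which satisfies the equations, and such that
$\sigma(y)\ins\sigma(x)$ for every conjunct $x\subseteq y$. For the two
standard relations we speak of \emph{weak} and \emph{strong} solutions. In
\cite{MN95}, $x\subseteq y$ means that every instance of $\sigma(x)$ is an
instance of $\sigma(y)$. For reflexive and transitive relations this is the
same thing.

A \emph{term} is a rational tree over $\Sigma$ and the variables. For
convenience we allow terms on both sides of $=$ and $\subseteq$. They are
eliminated by introducing a variable and an equation for each subterm that is
not a variable. These equations determine the new variables uniquely. If $t$ is
a plain tree and $T$ is a term, then $t[T]$ is the term obtained by replacing
$\circ$ with $T$.

We can now say where the border of decidability lies.

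\begin{definition}[Blindness]
A notion of instance is \emph{blind} if $\{\circ\}\times F$ is admissible for
every finite set $F$ of plain trees.
\end{definition}

\paragraph{Examples.}
The weak instance relation is blind, and the strong one is not. For every
$m\geq1$, allowing at most $m$ values per hole gives a notion of instance which
is not blind. It is not transitive if $m\geq2$.

Further examples arise from any reflexive and symmetric relation $\sim$ on
$\T$ which is closed under substitution, by requiring $u\sim u'$ for any two
values $u,u'$ of the same hole. One may take for $\sim$ the property of having
the same labels, holes included, down to a fixed depth, or that of containing
the same holes. If $\sim$ is an equivalence relation other than $\T\times\T$,
the resulting notion is never blind. Indeed, blindness gives $\circ\sim u$ for
the tree $u=f(u,\dots,u)$, and hence $t\sim u$ for all $t$. A blind notion
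different from $\leq$ is obtained if $\sim$ relates all pairs except pairs of
different holes.

\paragraph{Blind Notions vs.\ Weak Subsumption.}
The following lemma is a version of the usual subset construction for least
solutions; compare \cite{Doe91,MNP00}.

\begin{lemma}
\label{lem:plain}
A weakly satisfiable constraint has a weak solution in plain trees.
\end{lemma}

\begin{proof}
Let $\sigma$ be a weak solution of $\phi$. For a variable $x$ of $\phi$ let
${\downarrow}x$ be the set of variables $y$ of $\phi$ with
$\sigma(y)\leq\sigma(x)$. Call a set $S$ of variables of $\phi$
\emph{bounded} if there is a tree $t$ with $\sigma(y)\leq t$ for all $y\in S$.
We define a tree $J(S)$ for each bounded $S$. Consider the equations
$y=e(y_1,\dots,y_n)$ of $\phi$ with $y\in S$. If there are none, put
$J(S)=\circ$. Otherwise they all have the same symbol $e$, namely the root of
$t$. Let $S_i$ be the union of the sets ${\downarrow}y_i$ over these equations.
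It is bounded by $t|_i$, and we put $J(S)=e(J(S_1),\dots,J(S_n))$. There are
finitely many $S$, so all these trees are plain.

If $S\subseteq S'$ are bounded, then $J(S)\leq J(S')$, by induction on
positions. Hence $\tau(x)=J({\downarrow}x)$ satisfies the conjuncts $x=y$ and
$x\subseteq y$. Consider a conjunct $x=e(x_1,\dots,x_n)$. For any equation
$y=e(y_1,\dots,y_n)$ with $y\in{\downarrow}x$ we have
$\sigma(y_i)\leq\sigma(x_i)$. So $({\downarrow}x)_i={\downarrow}x_i$, and
$\tau$ satisfies this conjunct too.
\end{proof}

The proof still produces a weak solution in plain trees if $\sigma$ takes its
values in feature trees ordered by information, with $x=e(\bar y)$ read as a
label constraint and a feature constraint for each argument. Conversely, a weak
solution is such a feature tree solution when holes are read as unlabelled
leaves. Satisfiability of ordering constraints over possibly infinite feature
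trees is decidable in cubic time \cite{MNP00}. Hence so is weak satisfiability.

\begin{proposition}
\label{prop:blind}
With respect to a blind notion of instance, a constraint is satisfiable if and
only if it is weakly satisfiable.
\end{proposition}

\begin{proof}
Every solution is a weak solution by (Bounds). Conversely, take a weak solution
in plain trees. Each of its matchers is of the form $\{\circ\}\times F$, where
$F$ is a set of subtrees of one plain tree. So each matcher is admissible.
\end{proof}

\section{An Incomplete Reduction}
\label{sec:first}

A \emph{word problem} $P$ consists of an alphabet $\{1,\dots,r\}$, a finite set
$E$ of equations between nonempty words, and two nonempty words $\mu,\nu$. It
is \emph{derivable} if $E$ implies $\mu=\nu$ in every semigroup, that is, if
$\mu$ can be turned into $\nu$ by replacing factors according to $E$. It is
\emph{finitely refutable} if some homomorphism into a finite semigroup
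satisfies $E$ and separates $\mu$ from $\nu$. We use the following
strengthening, due to Gurevich and Lewis, of a theorem of Gurevich.

\begin{theorem}[\cite{Gur66,GL84}]
\label{thm:GL}
No decidable set contains all finitely refutable word problems and no derivable
one.
\end{theorem}

Given $P$, let $W$ be the set of all prefixes of $\mu$, of $\nu$, and of the
words in $E$, including the empty word $\varepsilon$. Let $c$ be the plain tree
with
\[
   c=\tup{\circ,\underbrace{c,\dots,c}_{r}}.
\]
This tree has one node for each word, with a hole attached to it.
Figure~\ref{fig:base} defines a constraint $\base(P)$. Its first three lines
follow D\"orre and Rounds \cite{DR90}. The last line makes sure that the holes
stay holes.

\begin{figure}[htb]
\framebox[\textwidth]{$
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{(Node)} & x_\alpha=\tup{p_\alpha,x_{\alpha1},\dots,x_{\alpha r}}
   & \alpha\in W\\[1mm]
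\text{(Equation)} & x_\gamma=x_\delta & \gamma=\delta\text{ in }E\\[1mm]
\text{(Shift)} & x_i\subseteq x_\varepsilon & 1\leq i\leq r\\[1mm]
\text{(Shape)} & c[f(y,\dots,y)]\subseteq x_\varepsilon\ \wedge\
   c[g(y,\dots,y)]\subseteq x_\varepsilon
\end{array}$}
\caption{\label{fig:base}The Constraint $\base(P)$}
\end{figure}

\begin{lemma}
\label{lem:base}
\begin{enumerate}
\item Let $\sigma$ be a weak solution of $\base(P)$. Then
 $\sigma(x_\varepsilon)$ and $\sigma(x_1),\dots,\sigma(x_r)$ have shape $c$,
 and $\sigma(p_\mu)$ and $\sigma(p_\nu)$ are holes. If $P$ is derivable and
 all matchers $M(\sigma(x_\varepsilon),\sigma(x_i))$ are functions, then
 $\sigma(p_\mu)=\sigma(p_\nu)$.
\item If $P$ is finitely refutable, then $\base(P)$ has a strong solution
 $\sigma$ in rational trees with $\sigma(p_\mu)\neq\sigma(p_\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $s=\sigma(x_\varepsilon)$. By (Node) and (Shift) we have
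$\tup{\circ,s,\dots,s}\leq s$. Induction on the length of positions gives
$c\leq s$. If $c$ has a hole at $\pi$, then by (Shape) the tree $s|_\pi$ has a
weak instance with root $f$ and one with root $g$, so it is a hole. Thus $s$
has shape $c$.

Choose positions $\pi_0,\dots,\pi_r$ at which an $(r+1)$-tuple holds its
components. For a word $\alpha=i_1\dots i_l$ put
$\pi_\alpha=\pi_{i_1}\cdots\pi_{i_l}$, and let $H(\alpha)$ be the hole
$s|_{\pi_\alpha\pi_0}$. By (Node) we have $\sigma(x_\alpha)=s|_{\pi_\alpha}$,
which has shape $c$, and $\sigma(p_\alpha)=H(\alpha)$. By (Equation),
\[
  H(\gamma\beta)=H(\delta\beta)\qquad
  \text{for all $\gamma=\delta$ in $E$ and all words $\beta$.}
\]
The matcher $M(s,\sigma(x_i))$ contains all pairs $(H(\alpha),H(i\alpha))$. If
it is a function, then $H(\alpha)=H(\alpha')$ implies
$H(i\alpha)=H(i\alpha')$. If this holds for all $i$, we obtain
$H(\alpha\gamma\beta)=H(\alpha\delta\beta)$ for all $\alpha$ and $\beta$. Hence
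$H(\mu)=H(\nu)$ if $P$ is derivable.

2. After adjoining an identity, we have a homomorphism $\eta$ from words to a
finite monoid $Q$ which satisfies $E$ and separates $\mu$ from $\nu$. Choose
different holes $h_q$ for $q\in Q$, and define rational trees of shape $c$ by
\[
   s_q=\tup{h_q,s_{q\eta(1)},\dots,s_{q\eta(r)}}.
\]
Put $\sigma(x_\alpha)=s_{\eta(\alpha)}$, $\sigma(p_\alpha)=h_{\eta(\alpha)}$ and
$\sigma(y)=\circ$. Then (Node) and (Equation) hold. The substitution
$h_q\mapsto h_{\eta(i)q}$ maps each $s_q$ to $s_{\eta(i)q}$, which gives
(Shift). For (Shape), substitute $f(\circ,\dots,\circ)$, respectively
$g(\circ,\dots,\circ)$, for all $h_q$.
\end{proof}

For strong instances this is all that is needed. Matchers are functions, and
$p_\mu\neq p_\nu$ is expressed by
$\tup{f(y,\dots,y),g(y,\dots,y)}\subseteq\tup{p_\mu,p_\nu}$. For other notions
both points can fail. If a hole may have two values, every step of a derivation
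may split a hole, and the equality of $H(\mu)$ and $H(\nu)$ is lost. Moreover,
the last constraint is then satisfied even if $p_\mu$ and $p_\nu$ are the same
hole.

\section{Reduction}
\label{sec:reduction}

In this section, up to the main theorems, $\ins$ is a fixed notion of instance
which is not blind. We fix plain trees $t_1,\dots,t_k$ such that
\begin{equation}
\label{eq:bad}
  \{\circ\}\times\{t_1,\dots,t_k\}\quad\text{is not admissible.}
\end{equation}
We know nothing else about $\ins$. The plan is to measure how much splitting of
holes it tolerates, and to pad each instance constraint until this tolerance
is used up.

\paragraph{Measuring the Tolerance.}
A \emph{fan} of \emph{type} $(d_1,\dots,d_n)$, where $n\geq0$ and all
$d_i\geq1$, is a set
\[
   \{(h_i,h_{ij})\mid 1\leq i\leq n,\ 1\leq j\leq d_i\}
\]
in which the holes $h_i$ are pairwise different and the holes $h_{ij}$ are
pairwise different. By Lemma~\ref{lem:adm}, admissibility of a fan depends only
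on its type, regardless of the order of entries. So we may speak of admissible
types. They are closed under deleting and lowering entries. We write $m^n$ for
the type with $n$ entries $m$, and we concatenate types with a dot.

All types $1^n$ are admissible. The type $(k)$ is not, since a renaming on the
left and a substitution on the right turn a fan of this type into the set
in~\eqref{eq:bad}.

\begin{lemma}[Threshold]
\label{lem:threshold}
There are a number $m\geq1$ and a type $\bar d$ such that $\bar d\cdot m^l$ is
admissible for all $l\geq0$, whereas $\bar d\cdot(m+1)$ is not admissible. If
$\ins$ is transitive or $k=2$, we can take $m$ and all entries of $\bar d$ to
be~$1$.
\end{lemma}

\begin{proof}
Let $m$ be the largest number such that $m^l$ is admissible for all $l$. It
exists and satisfies $1\leq m<k$. Let $p$ be the largest number such that
$(m+1)^p\cdot m^l$ is admissible for all $l$. It exists, because $p=0$ has this
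property and $(m+1)^p$ is not admissible for large $p$. By maximality of $p$
there is a $q$ such that $(m+1)^{p+1}\cdot m^q$ is not admissible. Put
$\bar d=(m+1)^p\cdot m^q$.

Suppose that $m\geq2$ or $p\geq1$. Then $(2)\cdot1^l$ is admissible for all
$l$, so $k\neq2$. Moreover, for different holes $h,h_1,\dots,h_{k-1}$ and
$0\leq j\leq k-2$, the following $k$-tuples are related, since their matcher is
a fan of type $1^j\cdot(2)$:
\[
  \tup{h_1,\dots,h_j,h,h,\dots,h}\ \ins\ \tup{h_1,\dots,h_j,h_{j+1},h,\dots,h}.
\]
Transitivity would yield $\tup{h,\dots,h}\ins\tup{h_1,\dots,h_{k-1},h}$, which
makes $(k)$ admissible. So $\ins$ is not transitive.
\end{proof}

We fix such $m$ and $\bar d=(d_1,\dots,d_n)$, and we put
\[
   K=(m-1)+n+d_1+\dots+d_n,\qquad N=k(K+3).
\]

\paragraph{Using Up the Tolerance.}
The padding needs $K$ different holes, but we cannot yet say that two given
holes differ. We therefore set up a pool of variables $z_1,\dots,z_N$ which
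must contain many different holes, and we try every selection from it.
Figure~\ref{fig:map} shows the constraints. There, $T$ and $T'$ are terms and
$u$ is a plain tree. A \emph{selection} is a choice of $K$ pairwise different
pool variables for the names $w_1,\dots,w_{m-1}$, $v_i$ and $v_{ij}$, where
$1\leq i\leq n$ and $1\leq j\leq d_i$. In the two tuples of $\map$, the
components $T'$ and $u[w_j]$ stand opposite to $T$, and $v_{ij}$ stands
opposite to $v_i$.

\begin{figure}[htb]
\framebox[\textwidth]{$
\begin{array}{lcl}
\hole(z)&\equiv& f(z,\dots,z)\subseteq z\ \wedge\ g(z,\dots,z)\subseteq z\\[3mm]
\pool&\equiv&\displaystyle\bigwedge_{j=1}^{N}\hole(z_j)\ \wedge
  \bigwedge_{j_1<\dots<j_k}
  \tup{t_1[z_1],\dots,t_k[z_1]}\subseteq\tup{z_{j_1},\dots,z_{j_k}}\\[6mm]
\map_u(T',T)&\equiv&\displaystyle\bigwedge_{\text{selections}}
  \begin{array}[t]{l}
  \tup{T',u[w_1],\dots,u[w_{m-1}],v_{11},\dots,v_{nd_n}}\\
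  \qquad\subseteq\ \tup{T,T,\dots,T,v_1,\dots,v_n}
  \end{array}
\end{array}$}
\caption{\label{fig:map}Enforcing Functional Matchers}
\end{figure}

\begin{lemma}[Pool]
\label{lem:pool}
Every solution of $\pool$ maps the pool variables to holes, and at least $K+3$
different holes occur among their values. Every assignment of pairwise
different holes is a strong solution of $\pool$.
\end{lemma}

\begin{proof}
A tree with weak instances rooted in both $f$ and $g$ is a hole. Suppose that
$k$ pool variables have the same value $h$ under a solution $\sigma$. The
conjunct for these variables has the matcher
$\{h\}\times\{\sigma(t_1[z_1]),\dots,\sigma(t_k[z_1])\}$. Rename $h$ to $\circ$
on the left, and substitute $\circ$ for the hole $\sigma(z_1)$ on the right. By
Lemma~\ref{lem:adm} the result is admissible, contrary to~\eqref{eq:bad}. So
every hole is used fewer than $k$ times, and there are at least $N/k=K+3$ of
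them. The second claim is immediate.
\end{proof}

\begin{lemma}[Functionality]
\label{lem:map}
Let $\sigma$ be a solution of $\pool$ such that $s=\sigma(T)$ and
$s'=\sigma(T')$ both have shape $u$.
\begin{enumerate}
\item If $\sigma$ satisfies $\map_u(T',T)$, then $M(s,s')$ is a function.
\item Suppose that $M(s,s')$ is a function, that $\V(s)$ is finite, and that
 the values of the pool variables are pairwise different and not in $\V(s)$.
 Then $\sigma$ satisfies $\map_u(T',T)$. It does so strongly if $m$ and all
 $d_i$ are $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each selection the two tuples have the same shape, and their matcher is
\begin{equation}
\label{eq:matcher}
  M(s,s')\ \cup\ \bigl(\V(s)\times\{\sigma(w_1),\dots,\sigma(w_{m-1})\}\bigr)
  \ \cup\ \{(\sigma(v_i),\sigma(v_{ij}))\mid i\leq n,\ j\leq d_i\}.
\end{equation}

1. Suppose that $h$ has two different values $h',h''$ in $M(s,s')$. They are
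holes, because $s$ and $s'$ have the same shape. By Lemma~\ref{lem:pool} there
is a selection whose $K$ values are pairwise different and differ from $h$,
$h'$ and $h''$. For this selection, the last part of~\eqref{eq:matcher} is a
fan of type $\bar d$. In addition $h$ has the $m+1$ values
$h',h'',\sigma(w_1),\dots,\sigma(w_{m-1})$. So~\eqref{eq:matcher} contains a
fan of type $\bar d\cdot(m+1)$ and is not admissible.

2. Take any selection, and let $l$ be the size of $\V(s)$. The holes
$\sigma(v_i)$ are pairwise different and not in $\V(s)$.
In~\eqref{eq:matcher}, the hole $\sigma(v_i)$ has $d_i$ values, and every hole
of $s$ has at least one and at most $m$ values. So~\eqref{eq:matcher} arises
from a fan of type $\bar d\cdot m^l$ by a substitution on the right, and it is
admissible. If $m$ and all $d_i$ are $1$, it is a function.
\end{proof}

This closes the first gap of Section~\ref{sec:first}. It also closes the
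second, since a pair of equal holes cannot be mapped to a pair of different
holes by a function. For a word problem $P$ we define
\[
  \phi_P\ \equiv\ \base(P)\ \wedge\ \pool\ \wedge\
  \bigwedge_{i=1}^{r}\map_c(x_i,x_\varepsilon)\ \wedge
  \bigwedge_{1\leq i<j\leq N}
  \map_{\tup{\circ,\circ}}\bigl(\tup{z_i,z_j},\tup{p_\mu,p_\nu}\bigr).
\]
The construction depends on $\ins$ only through the finite data
$t_1,\dots,t_k$, $m$ and $\bar d$. Hence $\phi_P$ is computable from $P$,
whether or not $\ins$ is computable.

\begin{proposition}
\label{prop:reduction}
If $P$ is derivable, then $\phi_P$ is unsatisfiable. If $P$ is finitely
refutable, then $\phi_P$ has a solution in rational trees, and this solution is
strong if $m$ and all $d_i$ are $1$.
\end{proposition}

\begin{proof}
Let $P$ be derivable and let $\sigma$ be a solution of $\phi_P$. By
Lemma~\ref{lem:base}(1) and Lemma~\ref{lem:pool}, the arguments of all $\map$
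constraints have the indicated shapes. By Lemma~\ref{lem:map}(1) the matchers
$M(\sigma(x_\varepsilon),\sigma(x_i))$ are functions. So
$\sigma(p_\mu)=\sigma(p_\nu)$ by Lemma~\ref{lem:base}(1). Choose $i<j$ with
$\sigma(z_i)\neq\sigma(z_j)$. Then the matcher of $\sigma(\tup{p_\mu,p_\nu})$
and $\sigma(\tup{z_i,z_j})$ is not a function. This contradicts
Lemma~\ref{lem:map}(1).

Let $P$ be finitely refutable. Take the strong solution of $\base(P)$ from
Lemma~\ref{lem:base}(2), and map the pool variables to pairwise different new
holes. This satisfies $\pool$ strongly. The matchers
$M(\sigma(x_\varepsilon),\sigma(x_i))$ are functions because (Shift) holds
strongly. The matchers of $\sigma(\tup{p_\mu,p_\nu})$ and
$\sigma(\tup{z_i,z_j})$ are functions because $\sigma(p_\mu)$ and
$\sigma(p_\nu)$ are different holes. So Lemma~\ref{lem:map}(2) applies to all
$\map$ constraints.
\end{proof}

We are now ready for the two main theorems. Both hold over the rational trees
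and over all trees.

\begin{theorem}[Dichotomy]
\label{thm:main}
For a notion of instance $\ins$ the following statements are equivalent:
\begin{enumerate}
\item $\ins$ is blind.
\item The constraints satisfiable with respect to $\ins$ are exactly the weakly
 satisfiable ones.
\item Satisfiability with respect to $\ins$ is decidable in cubic time.
\item Satisfiability with respect to $\ins$ is decidable.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement 1 implies 2 by Proposition~\ref{prop:blind}, and 2 implies 3 by the
remark before it. Clearly 3 implies 4. Suppose that 4 holds and 1 does not.
Then the set of all $P$ such that $\phi_P$ is satisfiable is decidable. By
Proposition~\ref{prop:reduction} this contradicts Theorem~\ref{thm:GL}.
\end{proof}

\begin{theorem}[Inseparability]
\label{thm:insep}
Let $\ins$ be a notion of instance which is not blind. Assume that $\ins$ is
transitive, or that $\{\circ\}\times\{t_1,t_2\}$ is not admissible for some
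plain trees $t_1,t_2$. Then no decidable set of constraints contains all
constraints with a strong solution in rational trees, and contains only
constraints satisfiable with respect to $\ins$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:threshold} we can take $m$ and all $d_i$ to be $1$. By
Proposition~\ref{prop:reduction}, the preimage of such a set under
$P\mapsto\phi_P$ would contradict Theorem~\ref{thm:GL}.
\end{proof}

The second theorem also applies to relations that are not uniform, as long as
they exclude one pair of values everywhere.

\begin{corollary}
\label{cor:pair}
Let $\ins$ be a relation on $\T$ which satisfies {\rm(Bounds)} and
{\rm(Substitution)}. Suppose that there are different plain trees $t_1,t_2$
which are never both values of one hole in a matcher $M(s,t)$ with $s\ins t$.
Then satisfiability with respect to $\ins$ is undecidable.
\end{corollary}

\begin{proof}
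Let $s\ins^*t$ hold if $s\leq t$ and there is no substitution $\theta$ such
that $t_1$ and $t_2$ are both values of one hole in $M(s,\theta(t))$. This is a
notion of instance for which $\{\circ\}\times\{t_1,t_2\}$ is not admissible.
The relation $\ins$ lies between the strong instance relation and $\ins^*$.
Apply Theorem~\ref{thm:insep} to $\ins^*$.
\end{proof}

\section{Three Decidable Variants}
\label{sec:variants}

In this section $f$ is binary and $\Sigma$ contains different constants $a$ and
$b$. We give three decidable systems in which the weakly satisfiable constraint
$f(a,b)\subseteq f(z,z)$ is unsatisfiable. In each of them, strong instances
are instances and instances are weak instances. Each violates just one
assumption of Theorem~\ref{thm:main}.

The first two use rational tree unification. If the equations of a constraint
are solvable, it computes in polynomial time a set of variables, called
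\emph{parameters}, and for every variable $x$ a term $T_x$ over the parameters.
The solutions of the equations are obtained by choosing arbitrary values for
the parameters and putting $\sigma(x)=\sigma(T_x)$.

\paragraph{Dropping Substitution.}
Let $s\ins_{\rm sh}t$ hold if $s\leq t$ and any two values of the same hole
have the same shape. This relation satisfies (Bounds) and (Uniformity).

\begin{proposition}
Over $\T$, satisfiability with respect to $\ins_{\rm sh}$ is decidable in
polynomial time.
\end{proposition}

\begin{proof}
We may assume that the equations of $\phi$ are solvable. For each conjunct
$\kappa\equiv x\subseteq y$ and each parameter $z$ take a new variable
$z^\kappa$. Let $T_y^\kappa$ be $T_y$ with every $z$ replaced by $z^\kappa$.
Obtain $\psi$ from $\phi$ by adding all constraints
\[
   z^\kappa\subseteq z,\qquad x\subseteq T_y^\kappa,\qquad T_y^\kappa\subseteq x.
\]
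We claim that $\phi$ is satisfiable if and only if $\psi$ is weakly
satisfiable.

Let $\sigma$ be a solution of $\phi$. The subtrees of $\sigma(x)$ at the
occurrences of $z$ in $T_y$ are weak instances of $\sigma(z)$. At each hole
position of $\sigma(z)$ they have subtrees of the same shape. So they all have
the same shape. Let $\sigma(z^\kappa)$ be one of them, or $\sigma(z)$ if there
is none. This gives a weak solution of $\psi$.

Conversely, let $\tau$ be a weak solution of $\psi$ in plain trees
(Lemma~\ref{lem:plain}). Then $\tau(x)=\tau(T_y^\kappa)$. For a parameter $z$,
obtain $\sigma(z)$ from $\tau(z)$ by putting at each hole position $\omega$ a
hole whose name encodes $z$ and the family $(\tau(z^\kappa)|_\omega)_\kappa$.
The tree $\sigma(z)$ is rational, because each of its subtrees is determined by
the corresponding subtrees of $\tau(z)$ and of the $\tau(z^\kappa)$. Put
$\sigma(x)=\sigma(T_x)$ for the other variables of $\phi$. Then $\sigma$
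satisfies the equations, and $\sigma(x)$ has shape $\tau(x)$. Consider
$\kappa\equiv x\subseteq y$ and a hole of $\sigma(y)$ at position $\pi\omega$,
where $T_y|_\pi=z$. Its value $\sigma(x)|_{\pi\omega}$ has shape
$\tau(z^\kappa)|_\omega$, which is determined by the name of the hole. Hence
$\sigma(y)\ins_{\rm sh}\sigma(x)$.
\end{proof}

\paragraph{Dropping Uniformity.}
Let $B$ be the set of trees which have $f(a,b)$ as a strong instance. Let
$s\ins_{\rm top}t$ hold if $s\leq t$, and $t\in B$ implies $s\in B$. This
relation is transitive and satisfies (Bounds) and (Substitution).

\begin{proposition}
Over $\T$, satisfiability with respect to $\ins_{\rm top}$ is decidable.
\end{proposition}

\begin{proof}
Membership in $B$ depends only on the labels at positions of length at most
one, up to renaming. Guess these labels for all variables of $\phi$, writing
different new variables $z_1,\dots,z_l$ for the different holes that occur.
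Check that the guess meets the condition on $B$ for each conjunct
$x\subseteq y$. Extend $\phi$ by equations which state the guess, with new
variables at depth two, and by all $\hole(z_j)$. Accept if the extension is
weakly satisfiable and its terms $T_{z_1},\dots,T_{z_l}$ are pairwise
different.

If $\phi$ has a solution, the guess which describes it is accepted. If a guess
is accepted, take a weak solution of the extension. The $T_{z_j}$ are
different parameters, and their values are holes. Change these values to
pairwise different holes. This changes no shape, so we obtain a weak solution
which realizes the guess. It is a solution with respect to $\ins_{\rm top}$.
\end{proof}

\paragraph{Dropping Infinite Trees.}
Call $a$, $b$ and the holes \emph{atoms}. Let $s\ins_{ab}t$ hold if $s\leq t$
and no hole has two different atoms as values. This is the repair discussed in
the introduction. It is a notion of instance, because $\theta(u)$ can be an
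atom only if $u$ is one. It is not blind, so it is undecidable over $\T$. Over
finite trees it has small solutions. Here we consider constraints in the basic
syntax, without terms.

\begin{theorem}[Finite Trees]
\label{thm:finite}
If a constraint with $n$ variables has a solution with respect to $\ins_{ab}$
in finite trees, then it has one in trees of height at most $2n$. Hence
satisfiability with respect to $\ins_{ab}$ over finite trees is decidable.
\end{theorem}

\begin{proof}
Let $\sigma$ be a solution of $\phi$ in finite trees. A \emph{node} is a pair
$(x,\pi)$, where $x$ is a variable of $\phi$ and $\pi$ is a position of
$\sigma(x)$. Its \emph{depth} is $|\pi|$. It is a \emph{root} if its depth is
$0$, and \emph{atomic} if $\sigma(x)|_\pi$ is an atom. We draw the following
arcs between nodes:
\[
\begin{array}{r@{\ }c@{\ }l@{\qquad}l}
 (x,\pi)&\leftrightarrow&(y,\pi)&\text{if $x=y$ is in $\phi$,}\\
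 (x,i\pi)&\leftrightarrow&(y_i,\pi)&\text{if $x=e(y_1,\dots,y_l)$ is in $\phi$,}\\
 (y,\pi)&\rightarrow&(x,\pi)&\text{if $x\subseteq y$ is in $\phi$.}
\end{array}
\]
The subtree at the end of an arc is a weak instance of the subtree at its
start. A \emph{walk} may use arcs in either direction, and a \emph{directed}
walk only forwards.

Let $\Lambda$ be the set of nodes reachable from a root by a walk which
consists of atomic nodes only. An \emph{anchor} is a root, a node in $\Lambda$,
or a neighbour of a node in $\Lambda$. A node is \emph{needed} if a directed
walk, possibly of length zero, leads to it from an anchor. A directed walk to
an atomic node consists of atomic nodes, and atomic anchors are in $\Lambda$.
Therefore
\begin{equation}
\label{eq:atomic}
  \text{every needed atomic node is in $\Lambda$.}
\end{equation}
Let $*$ be a new hole. Obtain $\sigma'(x)$ from $\sigma(x)$ by putting $*$ in
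place of the subtree at each topmost node that is not needed.

\emph{$\sigma'$ is a solution.} Roots are needed, and being needed is
preserved along arcs. So $\sigma'$ satisfies the equations, and
$\sigma'(y)\leq\sigma'(x)$ for each conjunct $x\subseteq y$. For such a
conjunct, suppose that $\sigma'(y)|_\pi$ is a hole $h$ and that
$u=\sigma'(x)|_\pi$ is an atom. If $h\neq*$, then $(y,\pi)$ and $(x,\pi)$ are
needed, and $(h,u)$ was already in $M(\sigma(y),\sigma(x))$. If $h=*$, then
$(y,\pi)$ is not an anchor, so its neighbour $(x,\pi)$ is not in $\Lambda$. If
$(x,\pi)$ were needed, it would have kept its label and be atomic, contrary
to~\eqref{eq:atomic}. So $u=*$. In both cases $h$ has at most one atom as a
value.

\emph{Directed walks descend by less than $n$ levels.} An arc leaves the
position unchanged, or adds or removes its first letter. This gives the
following observation.
\begin{quote}
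Let a walk end in $(x,\pi)$, let $\omega$ be a suffix of $\pi$, and suppose
that the walk has a node of depth at most $|\omega|$. Then the last such node
is of the form $(z,\omega)$, and the positions of all later nodes end in
$\omega$.
\end{quote}
Suppose that a directed walk ends in $(x,\pi)$ and has a node of depth at most
$|\pi|-n$. Apply the observation to the $n+1$ longest suffixes of $\pi$. Two of
the resulting nodes have the same variable. So part of the walk leads from some
$(z,\omega)$ to $(z,\omega'\omega)$, with $\omega'$ nonempty, through positions
ending in $\omega$. Deleting this suffix everywhere gives a directed walk from
$(z,\varepsilon)$ to $(z,\omega')$. Hence $\sigma(z)\leq\sigma(z)|_{\omega'}$.
This is impossible, since a finite tree is higher than its proper subtrees.

\emph{$\sigma'$ is small.} Let $(x,\pi\omega)$ be needed, where $|\pi|=n$, and
take a directed walk to it from an anchor. As we have just seen, all its nodes
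have depth greater than $|\omega|$. In particular the anchor is not a root. So
we can prolong the walk backwards to a root, adding only nodes of $\Lambda$. By
the observation the prolonged walk has a node $(z,\omega)$, and this must be
one of the added nodes. Thus $\omega$ is a leaf position of some $\sigma(z)$.

Each of the $n$ trees $\sigma(z)$ has at most one leaf position among the
prefixes of a given word. Hence every branch of $\sigma(x)$ has at most $n$
needed nodes of depth at least $n$, and at most $2n$ needed nodes altogether.
All proper prefixes of a position of $\sigma'(x)$ are needed. So $\sigma'(x)$
has height at most $2n$.

Up to renaming there are finitely many assignments of this height, and each of
them can be checked.
\end{proof}

\section{Outlook}
\label{sec:outlook}

Weak subsumption was introduced as one way around the undecidability of
semi-unification. We have shown that over infinite trees, among uniform
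relations closed under substitution and up to the set of satisfiable
constraints, it is the only way. A decidable diagnosis which is to find more
errors must give up one of these assumptions or restrict the form of the
constraints. The relation $\ins_{\rm sh}$ shows that giving up closure under
substitution can be compatible with polynomial time.

We have not classified notions of instance over finite trees. There,
$\ins_{ab}$ is decidable and the strong relation is not \cite{KTU93}, so the
border lies somewhere between them. The first open case is the requirement that
all values of a hole have the same root label. The proof of
Theorem~\ref{thm:finite} does not cover it, because cutting a subtree changes
its root label. A second question concerns feature graphs without arity
constraints, as used for coordination in unification grammars \cite{Doe91}.
Our reduction forces certain nodes to remain holes, and this is not possible
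when a node can always acquire further features.

\end{document}
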